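# The exact order of the selection error of the validation set approach in linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Check loss; Cross-validation; High-dimensional quantile regression; Model selection; Split ratio

**Abstract.** We study subset selection in linear quantile regression by validation with the check loss. Suppose that $s$ of $p$ covariates are active, and that the validation score is averaged over $B$ splits, each with $n_c$ training and $n_v$ validation observations and with disjoint training sets. For fixed designs and heteroscedastic errors, we prove that the probability of selecting a wrong model has exact order
$$\min\Big\{1,\ (p-s)\big[(s^2/n_c)^{1/6}+(n_c/n_v)^{1/2}\big]^B\Big\}.$$
This turns the fixed-dimensional consistency theorem of Kim et al. (2025) into a sharp rate and a necessary and sufficient condition in growing dimension. For bounded $s$, the best training size has order $n^{3/4}$, and consistency is attainable exactly when $p=o(n^{B/8})$. In particular, nine splits can handle $p>n$, while eight cannot.

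## 1. Introduction

For a fixed number of covariates, Shao (1993) proved that cross-validation (CV) with squared error loss finds the true linear model when the validation share of the sample tends to one. Kim et al. (2025, Theorem 2.3) obtained the counterpart for the check loss $\rho_q(u)=u\{q-I(u<0)\}$ of Koenker and Bassett (1978). They showed that, for fixed $p$, one split suffices if $n_c\to\infty$ and $n_v/n\to1$. Their theorem gives no rate, so it does not say how to choose $n_c$. They also consider SCAD with diverging $p<n$, and they leave selection by CV with $p>n$ as an open question.

The closest related results concern other losses or other criteria. Yang (2007) studied split ratios for comparing regression procedures. Wieczorek and Lei (2022) linked the split ratio to the dimension for least squares forward selection with sequential CV. Feng and Yu (2019) proved consistency within a solution path for generalized linear models, using a number of splits of larger order than $(n/n_c)^2$. Bousselmi and Ciuperca (2026) state single-split consistency results for the expectile loss with $p<n_c$. For quantile regression in growing dimension, Lee et al. (2014) established consistency of a modified BIC.

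Our contribution is a pair of matching upper and lower bounds on the selection error of check-loss CV, with no logarithmic gap. Besides validation noise, the bounds contain a term of order $n_c^{-1/6}$ caused by the kink of the check loss. Enlarging the validation set does not reduce this term. The balance between the two terms determines the best split, the largest feasible dimension, and the number of splits needed when $p>n$.

## 2. Selection error in quantile regression

Let
$$y_i=x_i'\beta_q+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $x_i\in\mathbb R^p$ are nonrandom. The errors are independent, with distribution functions $F_i$, densities $f_i$, and $F_i(0)=q\in(0,1)$. The true model $M^*=\{j:\beta_{q,j}\ne0\}$ has size $s$, and there are $t=p-s\ge1$ inactive covariates. A model $M$ is *over-specified* if $M\supsetneq M^*$ and *under-specified* if $M\not\supseteq M^*$. The design, dimensions, coefficients and error laws may all depend on $n$.

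Fix $B\ge1$. Draw disjoint training sets $\mathcal T_1,\dots,\mathcal T_B$ of size $n_c$ uniformly at random, independently of the errors, and put $n_v=n-n_c$. Let $\hat\beta_{M,b}$ minimize the check loss on $\mathcal T_b$ among vectors supported on $M$. Any measurable choice based on $\mathcal T_b$ is allowed. Define
$$CVS(M)=\frac1{Bn_v}\sum_{b=1}^B\sum_{i\notin\mathcal T_b}\rho_q(y_i-x_i'\hat\beta_{M,b}),\tag{2}$$
and let $\hat M$ minimize (2) over all models with $|M|\le K$. The procedure of Kim et al. (2025) is the case $B=1$, $K=p$.

Write $u_i=x_{i,M^*}$. For $j\notin M^*$, let $w_{ij}$ be the residuals of the least squares regression of $x_{ij}$ on $u_i$ with weights $f_i(0)$. We use the following conditions, in which $\kappa$ is a constant.

- **(C1)** $1/\kappa\le f_i(0)\le\kappa$, and $f_i$ is $\kappa$-Lipschitz on $[-1/\kappa,1/\kappa]$.
- **(C2)** $n_c\to\infty$ and $n-Bn_c\ge n/\kappa$.
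- **(C3)** $\max_{i,j}|x_{ij}|\le n_c^{o(1)}$.
- **(C4)** Every unit vector $a$ with at most $K+s$ nonzero entries satisfies $n^{-1}\sum_i(x_i'a)^2\ge1/\kappa$ and $n^{-1}\sum_i(x_i'a)^4\le\kappa$.
- **(C5)** $1\le s\le n_c^{1/10}$ and $s<K\le n_c^{1/5}$.
- **(C6)** $\min_{j\in M^*}\beta_{q,j}^2\big/\{(s/n_c+K/n)\log n_c\}\to\infty$.
- **(C7)** $n^{-1}\sum_i|w_{ij}|\,\|u_i\|^2\ge s/\kappa$ for all $j\notin M^*$.

Conditions (C1), (C3) and (C4) ask for more regularity than the fixed-dimensional consistency theorem does. On the other hand, we do not assume $n_v/n\to1$ or convergence of the Gram matrices, and the signals may tend to zero. The errors need no moments.

Condition (C7) is used only for the lower bound. It excludes designs in which active and inactive covariates are nonzero on different observations. By (C1), (C4) and Hölder's inequality, $n^{-1}\sum_i|w_{ij}|$ is bounded away from zero. Hence (C7) is automatic when $s$ is bounded and $M^*$ contains an intercept, and also when the covariates take the values $\pm1$.

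Put
$$\delta_c=(s^2/n_c)^{1/6},\qquad \delta_v=(n_c/n_v)^{1/2},\qquad \delta=\delta_c+\delta_v .$$
Below, $c$ and $C$ are positive constants depending only on $q$, $\kappa$ and $B$, and inequalities hold for all large $n$. The first lemma controls all over-specified models simultaneously.

**Lemma 2.1.** *Under (C1)–(C5),*
$$P\{CVS(M)\le CVS(M^*)\text{ for some over-specified }M,\ |M|\le K\}\le Ct\delta^B.$$

Under-specified models contribute much less.

**Lemma 2.2.** *Under (C1)–(C6), if $p\le n_c^B$, then*
$$P\{CVS(M)\le CVS(M^*)\text{ for some under-specified }M,\ |M|\le K\}\le Cn_c^{-2B}.$$

The next lemma shows that models with one extra variable already attain the bound in Lemma 2.1.

**Lemma 2.3.** *Under (C1)–(C5) and (C7),*
$$P\{CVS(M^*\cup\{j\})<CVS(M^*)\text{ for some }j\notin M^*\}\ge c\min\{1,t\delta^B\}.$$

The lemmas are proved in Appendix A. Together they give the main result.

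**Theorem 2.4.** *Under (C1)–(C7),*
$$c\min\{1,t\delta^B\}\le P(\hat M\ne M^*)\le C\min\{1,t\delta^B\}.\tag{3}$$
*The upper bound does not require (C7), and the lower bound does not require (C6).*

*Proof.* Lemma 2.3 gives the lower bound. The upper bound is trivial if $t\delta^B\ge1$. Otherwise $t\le n_c^{B/6}$, so $p\le n_c^B$. Lemmas 2.1 and 2.2 then apply, and $n_c^{-2B}\le t\delta^B$. ∎

**Remark 2.5.** For $B=1$ no cap on the model size is needed. If the conditions hold with $K=\min\{p,\lfloor n_c^{1/5}\rfloor\}$, then (3) holds for the minimizer of (2) over all $2^p$ models. Indeed, Lemma 2.3 still applies, and $p>n_c^{1/5}$ forces $t\delta\ge1$.

The exponent $1/6$ has the following informal explanation. Adding an inactive variable with normalized training score $g$ raises the rescaled validation loss by an amount of order $g^2$. The validation noise has order $\delta_v|g|$. Refitting also perturbs the active coefficients by an empirical process increment of the kind studied by Bahadur (1966) and Kiefer (1967). This changes the loss by an amount of order $(\delta_c^3|g|)^{1/2}$, with either sign. The larger model can therefore win when $|g|$ is of order $\delta$ in all $B$ training sets.

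## 3. Choice of the split

### 3.1. Fixed number of parameters

We first return to the setting of Kim et al. (2025). The identity $\delta_c^3\delta_v=s/\sqrt{n_v}$ and (C2) give
$$\delta\ge(s^2/n)^{1/8},\qquad\text{with }\ \delta\asymp(s^2/n)^{1/8}\ \text{ exactly when }\ n_c\asymp s^{1/2}n^{3/4}.\tag{4}$$
When $p$ and $\beta_q\neq0$ are fixed, (C5) and (C6) hold automatically. Theorem 2.4 and (4) then yield the following.

**Corollary 3.1.** *Let $p$ and $\beta_q\ne0$ be fixed, $B=1$ and $K=p$. Under (C1)–(C4) and (C7),*
$$P(\hat M\ne M^*)\asymp n_c^{-1/6}+(n_c/n_v)^{1/2}.$$
*Thus $n_v/n\to1$ is necessary as well as sufficient for consistency. The smallest possible order is $n^{-1/8}$, and it is attained exactly when $n_c\asymp n^{3/4}$.*

### 3.2. Diverging number of parameters

When $p$ grows, $n_v/n\to1$ is no longer sufficient. The correct condition follows directly from (3) and (4).

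**Corollary 3.2.** *Under (C1)–(C7), $P(\hat M=M^*)\to1$ if and only if*
$$t^{6/B}s^2/n_c\to0\qquad\text{and}\qquad t^{2/B}n_c/n_v\to0 .$$
*These conditions imply $t=o\{(n/s^2)^{B/8}\}$, and they are equivalent to it when $n_c\asymp s^{1/2}n^{3/4}$.*

For bounded $s$, a single split is therefore limited to $p=o(n^{1/8})$. Each further split adds $1/8$ to the exponent.

**Corollary 3.3.** *Assume (C1)–(C7), with $s$ bounded and $p\asymp n^\gamma$ for some $\gamma>0$.*

1. *If $B>8\gamma$ and $n_c\asymp n^{3/4}$, then $P(\hat M\ne M^*)\asymp n^{\gamma-B/8}\to0$.*
2. *If $B\le8\gamma$, then $\liminf_n P(\hat M\ne M^*)>0$ for every admissible choice of $n_c$.*

The design conditions are compatible with every $\gamma$. For example, take an intercept and columns of independent random signs. By Hoeffding's inequality, all empirical mixed moments of orders two and four are within $O_P(\sqrt{\log n/n})$ of their expectations. Since $K^2\le n^{2/5}$, conditions (C3), (C4) and (C7) hold with probability tending to one.

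## 4. Discussion

Theorem 2.4 quantifies both requirements on a split: the validation set must dominate, and the training set must still be large. For unpenalized subset selection, it also answers the question about $p>n$ in every polynomial dimension. One split fails, whereas $\lfloor8\gamma\rfloor+1$ splits succeed for $p\asymp n^\gamma$ and bounded $s$.

We have not optimized the exponents in (C5). The theorem does not cover overlapping training sets or a growing number of splits. It also does not cover the tuning of a penalty, where the candidate models are generated from the data and the lower bound need not apply.

## Appendix A. Proofs

### A.1. Preliminaries

Write $m=n_c$, $S=M^*$ and $\omega=m^{-1/30}$. The notation $X=\tilde O(Y)$ means $\|X\|\le m^{o(1)}Y$. All $O$, $o$ and $\tilde O$ bounds are deterministic on the stated events and uniform over indices and models. An event is *likely* if its probability is at least $1-Cm^{-2B}$.

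We may assume $p\le m^B$. This is a hypothesis of Lemma 2.2, and Lemma 2.1 is trivial unless $t\le\delta^{-B}\le m^{B/6}$. For Lemma 2.3, keep only $\min\{t,\lceil\delta^{-B}\rceil\}$ inactive covariates. This preserves the conditions and the value of $\min\{1,t\delta^B\}$, and it can only shrink the event.

Let $\mathcal V_0$ consist of the $n_0=n-Bm$ observations outside all training sets. By (C2), $m/n_0\asymp\delta_v^2$ and $\delta\le C$. Put
$$J=n^{-1}\sum_if_i(0)x_ix_i',\qquad Q(\theta)=\theta'J\theta/2 .$$
Principal submatrices of $J$ of size at most $K+s$ have eigenvalues in $[c,C]$. We can write $w_{ij}=x_i'a_j$, where $a_j$ is supported on $S\cup\{j\}$, has $j$th entry one, and satisfies $(Ja_j)_S=0$. Hence $1\le\|a_j\|\le C$ and $w_{ij}=\tilde O(\sqrt s)$.

Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). Apply it to all products of two or four covariates, to $f_i(0)x_{ij}x_{il}$, and to $|w_{ij}|\|u_i\|^2/s^{3/2}$. These are at most $m^C$ arrays with entries $\tilde O(1)$. It is therefore likely that their averages over each $\mathcal T_b$, and hence over $\mathcal V_0$, are within $\tilde O(m^{-1/2})$ of the full-sample averages.

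A unit vector with at most $2K$ nonzero entries has $\|a\|_1^4\le4m^{2/5}$. Consequently (C4), and (C7) when assumed, hold on each of these subsamples with $2\kappa$ in place of $\kappa$. The subsample versions of $J_{MM}$ differ from $J_{MM}$ by $\tilde O(|M|/\sqrt m)$ in operator norm. **From now on we condition on such a split.**

Define
$$r_i(\theta)=\rho_q(\epsilon_i-x_i'\theta/\sqrt m)-\rho_q(\epsilon_i),\qquad \hat\theta_{M,b}=\sqrt m(\hat\beta_{M,b}-\beta_q),$$
$$L_b=\sum_{i\in\mathcal T_b}r_i,\qquad V=\frac m{n_0}\sum_{i\in\mathcal V_0}r_i,\qquad V_b=V+\frac m{n_0}\sum_{\bar b\ne b}L_{\bar b}.$$
Ranking models by $CVS(M)$ is the same as ranking them by $\sum_bV_b(\hat\theta_{M,b})$. By (C1), for small $z$,
$$E\{\rho_q(\epsilon_i-z)-\rho_q(\epsilon_i)\}=f_i(0)z^2/2+O(|z|^3).\tag{A.1}$$
Every argument $x_i'\theta/\sqrt m$ at which we use (C1) is $\tilde O(K/\sqrt m)=o(1)$.

Finally, let
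$$\Psi_b(\theta)=m^{-1/2}\sum_{i\in\mathcal T_b}x_i\{q-I(\epsilon_i\le x_i'\theta/\sqrt m)\},\qquad G_b=\Psi_b(0),\qquad Z_{bj}=a_j'G_b .$$
Then $-\Psi_b(\theta)$ is a subgradient of $L_b$ at $\theta$. The first auxiliary lemma is a uniform linearization of a standard type; compare He and Shao (2000).

**Lemma A.1.** *On a likely event, the following holds for all $b$ and all $M\supseteq S$ with $\ell=|M|\le K$, where $\eta=\ell/\sqrt m$. If $\theta,\vartheta$ are supported on $M$ and have norm at most $\sqrt\ell\log m$, then*
$$\{\Psi_b(\theta)-\Psi_b(\vartheta)+J(\theta-\vartheta)\}_M=\tilde O\big(\sqrt{\eta\|\theta-\vartheta\|}+\sqrt\ell\,\eta\big).\tag{A.2}$$
*Moreover, $\|G_{b,M}\|\le C\sqrt{\ell\log m}$. Every minimizer $\theta$ of $L_b$ among vectors supported on $M$ satisfies $\|\theta\|\le C\sqrt{\ell\log m}$ and $\Psi_b(\theta)_M=\tilde O(\sqrt\ell\,\eta)$.*

Note that the right side of (A.2) is always $\tilde O(\ell^{3/4}m^{-1/4})=o(1)$.

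*Proof.* By (C1), (C4) and the choice of split, the left side of (A.2) has expectation $\tilde O(\sqrt\ell\,\eta)$. Its inner product with a fixed unit vector is a constant plus a sum of independent terms of size $\tilde O(\sqrt{\ell/m})$. By (C4), the variance of this sum is at most $C\|\theta-\vartheta\|/\sqrt m$.

Take an $m^{-2}$-net of the ball and a $1/2$-net of the unit sphere. Including the choice of $M$, there are at most $m^{C\ell}$ combinations. Bernstein's inequality and a union bound give (A.2) at the net points.

Replacing $\theta$ by a nearest net point $\theta^\circ$ changes only indicators with $|\epsilon_i-x_i'\theta^\circ/\sqrt m|\le m^{-2}$. There are $l$ or more such indices with probability at most $(C/m)^l$. It is thus likely that there are at most $C\ell$ of them for every $M$ and $\theta^\circ$. Their total contribution is $\tilde O(\sqrt\ell\,\eta)$, which proves (A.2).

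Bernstein's inequality also makes $\max_{b,j}|G_{bj}|\le C\sqrt{\log m}$ likely. On the sphere $\|\theta\|=C'\sqrt{\ell\log m}$, with $C'$ large, (A.2) with $\vartheta=0$ gives $\theta'\Psi_b(\theta)<0$. By convexity, no minimizer lies outside this sphere.

The errors have a joint density, so almost surely no fit on $M$ has more than $\ell$ zero residuals. At a minimizer, some subgradient vanishes on $M$, and it differs from $-\Psi_b$ only through those residuals. This proves the last claim. ∎

Let $\tilde\theta_b$ be the lexicographically smallest minimizer of $L_b$ among vectors supported on $S$. For $j\notin S$ put $g_{bj}=\Psi_b(\tilde\theta_b)_j$. On the event of Lemma A.1,
$$\tilde\theta_{b,S}=J_{SS}^{-1}G_{b,S}+o(1),\qquad g_{bj}=Z_{bj}+o(\delta).\tag{A.3}$$
The first relation follows from (A.2) with $M=S$. For the second, take $M=S\cup\{j\}$, multiply (A.2) by $a_j'$, and use $a_j'J\tilde\theta_b=0$ and the bound on $\Psi_b(\tilde\theta_b)_S$. The error is $\tilde O(s^{3/4}m^{-1/4})$, and $s^{3/4}m^{-1/4}\le m^{-1/24}\delta_c$.

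We use the following Berry–Esseen theorem (Bentkus, 2005; Raič, 2019, Theorem 1.1). Suppose that $X_i\in\mathbb R^d$ are independent and centered, and that their sum has identity covariance. Then, on measurable convex sets, the law of the sum differs from the standard normal law by at most $(42d^{1/4}+16)\sum_iE\|X_i\|^3$.

By (C4), the covariance matrices of $(G_{b,S},Z_{bj})$ and of $(Z_{bj},Z_{bl})$, $j\ne l$, have eigenvalues in $[c,C]$. Their third-moment sums are at most $Cs^{3/2}/\sqrt m$. Replacing either vector by a centered Gaussian vector with the same covariance therefore changes the probability of a convex set, or of a difference of two convex sets, by at most
$$Cs^{7/4}/\sqrt m\le C\omega\delta_c^2.\tag{A.4}$$

### A.2. Conditioning on the fit of the true model

For $i\in\mathcal T_b$, put $z_i=x_i'\tilde\theta_b/\sqrt m$ and $\sigma_i=\operatorname{sign}(\epsilon_i-z_i)\in\{-1,0,1\}$. Let $\mathcal F$ be generated by all the $\tilde\theta_b$ and $\sigma_i$. Each $g_{bj}$ is $\mathcal F$-measurable. The next lemma rests on the description of basic solutions behind the finite-sample density of Koenker and Bassett (1978); see also Portnoy (2012).

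**Lemma A.2.** *Almost surely, exactly $s$ signs vanish in each $\mathcal T_b$. Given $\mathcal F$, the errors are independent. If $\sigma_i=0$, then $\epsilon_i=z_i$. If $\sigma_i\ne0$, then $\epsilon_i$ has law $F_i$ conditioned on $\operatorname{sign}(\epsilon_i-z_i)=\sigma_i$. The errors in $\mathcal V_0$ keep their laws.*

*Proof.* Fix $b$ and work in $\mathbb R^s$. The $u_i$ with zero residual span $\mathbb R^s$. Otherwise $L_b$ would be affine, and hence constant, on a short segment centered at $\tilde\theta_b$, contradicting lexicographic minimality. Almost surely there are no more than $s$ zero residuals.

By convexity, a point equals $\tilde\theta_b$ exactly when all its directional derivatives are nonnegative and those in lexicographically negative directions are positive. These derivatives depend only on the pattern of residual signs at the point.

Fix a pattern $\sigma$ with this property whose zero set $h$ has size $s$. Let $U_h$ be the invertible matrix with rows $u_i'$, $i\in h$. The event that $\tilde\theta_b$ has pattern $\sigma$ is
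$$\{\operatorname{sign}(\epsilon_i-u_i'U_h^{-1}\epsilon_h)=\sigma_i\ \text{ for all }i\in\mathcal T_b\setminus h\}.$$
On this event, $\tilde\theta_b=\sqrt m\,U_h^{-1}\epsilon_h$ is a one-to-one function of $\epsilon_h$. Given $\epsilon_h$, the event is a product of half-lines. Since the training sets are disjoint, the lemma follows. ∎

### A.3. Expansion of the score difference

Let $A\subseteq S^c$ have size $k\ge1$. Put $M=S\cup A$, $\ell=s+k\le K$ and $\eta=\ell/\sqrt m$. Let $d_b$ be the vector supported on $M$ with
$$(Jd_b)_S=0,\qquad (Jd_b)_j=g_{bj}\quad(j\in A).$$
Define
$$g_A^2=\sum_b\sum_{j\in A}g_{bj}^2,\qquad \tau^2=g_A^2+k\delta^2,$$
$$e_b=\hat\theta_{M,b}-\tilde\theta_b-d_b,\qquad e_b^0=\hat\theta_{S,b}-\tilde\theta_b .$$
Then $\sum_bQ(d_b)\asymp\sum_b\|d_b\|^2\asymp g_A^2$. Let $\bar V=V-EV$, where the expectation is taken at a nonrandom argument, and put
$$\xi_b(v)=\tilde\theta_b'\{\Psi_b(\tilde\theta_b+v)-\Psi_b(\tilde\theta_b)\}.$$
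The score difference and its noise term are
$$\Delta_A=\sum_b\{V_b(\hat\theta_{M,b})-V_b(\hat\theta_{S,b})\},$$
$$N_A=\sum_b\big[\xi_b(d_b)-E\{\xi_b(d_b)\mid\mathcal F\}\big]+\sum_b\{\bar V(\tilde\theta_b+d_b)-\bar V(\tilde\theta_b)\}.$$
Given $\mathcal F$, Lemma A.2 shows that $N_A$ is a sum of independent centered variables, one for each observation.

The loss is Lipschitz and there are at most $m^{Bk}$ sets of size $k$. Hoeffding's inequality, applied conditionally on the training errors, therefore makes it likely that for all $A$ and $b$,
$$\begin{aligned}|\bar V(\hat\theta_{M,b})-\bar V(\tilde\theta_b+d_b)|&\le C\delta\|e_b\|\sqrt{k\log m},\\ |\bar V(\hat\theta_{S,b})-\bar V(\tilde\theta_b)|&\le C\delta\|e_b^0\|\sqrt{\log m}.\end{aligned}\tag{A.5}$$

Let $\Omega$ be the event on which (A.5) and the conclusions of Lemma A.1 hold, and put $\Omega_0=\{P(\Omega^c\mid\mathcal F)\le m^{-B}\}$. By Markov's inequality, $P(\Omega_0^c)\le Cm^{-B}$. Any $\mathcal F$-measurable bound valid on $\Omega$ holds almost surely on $\Omega_0$. This includes $\|\tilde\theta_b\|\le C\sqrt{s\log m}$ and, by (A.2), $\tau\le C\sqrt{\ell\log m}$.

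**Lemma A.3.** *On $\Omega\cap\Omega_0$, uniformly in $A$,*
$$\Big|\Delta_A-\sum_bQ(d_b)-N_A\Big|\le\{C\delta^2+o(1)\}\,\tau^2 .$$

*Proof.* Condition (C5) gives $s\delta_c\le\omega$ and $\sqrt\ell\,\delta_c\le\omega$. Also $\eta\le2k\delta_c^3$ and $\tau\ge\sqrt k\,\delta_c$. Hence
$$\eta\le2\tau^3,\qquad s\eta\le2\omega\tau^2,\qquad \sqrt\ell\,\eta\le2\omega^2\tau,\qquad \sqrt{s\ell}\,\eta\le3\omega\tau^2.\tag{A.6}$$
For the last inequality, write $\sqrt{s\ell}\,\eta=\ell^{3/2}\delta_c^3/\sqrt s$ and treat $k\le s$ and $k>s$ separately.

*Step 1: the fitted coefficients.* Apply (A.2) first to the pair $(\tilde\theta_b+d_b,\tilde\theta_b)$ and then to $(\hat\theta_{M,b},\tilde\theta_b+d_b)$. With the score bounds of Lemma A.1, this gives
$$\Psi_b(\tilde\theta_b+d_b)_M=\tilde O(\sqrt{\eta\tau}+\sqrt\ell\,\eta),$$
$$(Je_b)_M=\Psi_b(\tilde\theta_b+d_b)_M+\tilde O\big(\sqrt{\eta\|e_b\|}+\sqrt\ell\,\eta\big).\tag{A.7}$$
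Solving for $\|e_b\|$ yields $e_b=\tilde O(\sqrt{\eta\tau}+\sqrt\ell\,\eta)$. The same argument on $S$ yields $e_b^0=\tilde O(\sqrt\ell\,\eta)$. By (A.6) and (C5),
$$\|e_b\|+\|e_b^0\|=\tilde O(\omega\tau),\qquad \sqrt s\,(\|e_b\|+\|e_b^0\|)=\tilde O(m^{-1/20}).\tag{A.8}$$
Substitute the first bound on $e_b$ back into (A.7) and multiply by $\tilde\theta_b'$. By (A.6),
$$\tilde\theta_b'Je_b=\xi_b(d_b)+\tilde O\big(\sqrt{s\eta}\,(\eta\tau)^{1/4}+\sqrt{s\ell}\,\eta\big)=\xi_b(d_b)+o(\tau^2).$$
We also have $\tilde\theta_b'Jd_b=0$ and $\tilde\theta_b'Je_b^0=\tilde O(\sqrt{s\ell}\,\eta)=o(\tau^2)$. Therefore
$$Q(\hat\theta_{M,b})-Q(\hat\theta_{S,b})=Q(d_b)+\xi_b(d_b)+o(\tau^2).\tag{A.9}$$

*Step 2: the conditional mean of $\xi_b(d_b)$.* Suppose $d_b\ne0$, since otherwise this mean is zero. Let $v$ be either $d_b$ or $v_0=d_b/\|d_b\|$. Write
$$\xi_b(v)=-m^{-1/2}\sum_{i\in\mathcal T_b}(x_i'\tilde\theta_b)I_i(v),\qquad I_i(v)=I(\epsilon_i\le z_i+x_i'v/\sqrt m)-I(\epsilon_i\le z_i).\tag{A.10}$$
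Each summand, including the factor $m^{-1/2}$, is $\tilde O(s/\sqrt m)$. Thus the $s$ terms with $\sigma_i=0$ contribute $\tilde O(s\eta)$. For the other terms, Lemma A.2 gives
$$E\{I_i(v)\mid\mathcal F\}=I(\sigma_ix_i'v>0)\frac{f_i(z_i)\,x_i'v}{\pi_i\sqrt m}+O\{(x_i'v)^2/m\},$$
where $\pi_i\ge c$ equals $1-F_i(z_i)$ if $\sigma_i=1$ and $F_i(z_i)$ if $\sigma_i=-1$. Hence
$$E\{\xi_b(v)\mid\mathcal F\}=\mu(v)+\tilde O\big(\sqrt{s/m}\,\|v\|^2+s\eta\big),$$
where $\mu(\lambda v)=\lambda\mu(v)$ for $\lambda>0$.

On $\Omega$, (A.2) and $\tilde\theta_b'Jv_0=0$ give $\xi_b(v_0)=\tilde O(\sqrt{s\eta})$. In all cases $|\xi_b(v_0)|\le C\sqrt m\|\tilde\theta_b\|$. On $\Omega_0$ we have $P(\Omega^c\mid\mathcal F)\le1/m$, and $s\eta\le1$, so $\mu(v_0)=\tilde O(\sqrt{s\eta})$. Homogeneity and (A.6) now give
$$E\{\xi_b(d_b)\mid\mathcal F\}=\tilde O\big(\tau\sqrt{s\eta}+\sqrt{s/m}\,\tau^2+s\eta\big)=o(\tau^2).$$

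*Step 3: the observations in $\mathcal V_0$.* Both $\hat\theta_{M,b}$ and $\hat\theta_{S,b}$ are $\tilde O(\sqrt s+\tau)$. At these points, (A.1) and the choice of split give $EV-Q=\tilde O\{\eta(s+\tau^2)\}=o(\tau^2)$. By (A.8), the right sides of (A.5) are also $o(\tau^2)$. Together with (A.9) and Step 2, this shows that
$$\sum_b\{V(\hat\theta_{M,b})-V(\hat\theta_{S,b})\}=\sum_bQ(d_b)+N_A+o(\tau^2).$$

*Step 4: the other training sets.* Let $\bar b\ne b$ and $v=d_b+e_b-e_b^0$. Then
$$L_{\bar b}(\hat\theta_{M,b})-L_{\bar b}(\hat\theta_{S,b})=-\int_0^1v'\Psi_{\bar b}(\hat\theta_{S,b}+\lambda v)\,d\lambda .$$
By (A.2) with $\vartheta=\tilde\theta_{\bar b}$, the integrand equals
$$v'J(d_{\bar b}-\lambda v)+v'J(\tilde\theta_{\bar b}-\hat\theta_{S,b})+o(\tau).$$
The first term is $O(\tau^2)$. In the second, $d_b$ contributes zero because $(Jd_b)_S=0$, and $e_b-e_b^0$ contributes $o(1)$ by (A.8). So the integral is $O(\tau^2)+o(1)$. Multiplying by $m/n_0\le C\delta^2$ and using $\delta\le\tau$ completes the proof. ∎

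### A.4. Proof of Lemma 2.1

We may assume that $\delta$ is below a small constant, since otherwise the claim holds by enlarging $C$. By Lemma A.3, there is then a constant $c_1>0$ such that, on $\Omega\cap\Omega_0$,
$$\Delta_A\le0\quad\Longrightarrow\quad-N_A\ge c_1\tau^2-Ck\delta^2.$$

Put $U=1+\max_b\|\tilde\theta_b\|^2/s$, and work conditionally on $\mathcal F$, on $\Omega_0$. The training summands of $N_A$ are $\tilde O(\delta_c^3)=o(\delta^2)$. Those with $\sigma_i=0$ vanish after centering. For the rest, $P\{I_i(d_b)\ne0\mid\mathcal F\}\le C|x_i'd_b|/\sqrt m$. By (C4), their total variance is at most
$$C\sum_b\|\tilde\theta_b\|^2\|d_b\|/\sqrt m\le CU\delta_c^3\tau\le CU\delta^2\tau^2 .$$
By Hoeffding's lemma, the validation part of $N_A$ is sub-Gaussian with variance proxy $C\delta^2\tau^2$. Consequently,
$$\log E(e^{-\lambda N_A}\mid\mathcal F)\le C\lambda^2U\delta^2\tau^2\qquad(0<\lambda\le\delta^{-2}).$$
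Take $\lambda$ to be a small constant multiple of $1/(U\delta^2)$. Markov's inequality gives
$$P(\Omega\cap\{\Delta_A\le0\}\mid\mathcal F)\le\exp\Big(Ck-\frac{c\,g_A^2}{U\delta^2}\Big)=\prod_{j\in A}Y_j,\qquad Y_j=\exp\Big(C-\frac{c\sum_bg_{bj}^2}{U\delta^2}\Big).$$
Summing over nonempty $A$, the conditional probability of the union of these events is at most
$$\min\Big\{1,\ \prod_{j\notin S}(1+Y_j)-1\Big\}\le2\sum_{j\notin S}Y_j .$$
It remains to prove $EY_j\le C\delta^B$.

Let $U^*=1+\max_b\|G_{b,S}\|^2/s$ and $Z_j^*=\max_b|Z_{bj}|$. On $\Omega$ we have $U^*\le C\log m$, and (A.3) gives
$$Y_j\le C\exp\{-c(Z_j^*)^2/(U^*\delta^2)\}.$$
In the Gaussian approximation, $Z_{bj}$ has a bounded conditional density given $G_{b,S}$, and $\|G_{b,S}\|^2/s$ has bounded moments of each fixed order. By (A.4), for $r\ge\delta$ and $1\le u\le C\log m$,
$$P\{|Z_{bj}|\le r,\ 1+\|G_{b,S}\|^2/s\ge u\}\le Cru^{-B-2}+C\omega\delta_c^2\le Cru^{-B-2}.$$
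Independence of the training sets gives $P(Z_j^*\le r,\ U^*\ge u)\le Cr^Bu^{-B-2}$.

Now split $\Omega$ according to $u=\lfloor U^*\rfloor$ and the least integer $l\ge1$ with $Z_j^*\le l\sqrt u\,\delta$. This yields
$$EY_j\le CP(\Omega^c)+C\sum_{u,l\ge1}e^{-c(l-1)^2}(l\sqrt u\,\delta)^Bu^{-B-2}\le C\delta^B .$$
The discarded events have total probability at most $Cm^{-B}\le Ct\delta^B$. ∎

### A.5. Proof of Lemma 2.2

Put
$$R=\min\Big\{\sqrt m\min_{j\in S}|\beta_{q,j}|,\ (s+Km/n)^{1/2}\log m\Big\}.$$
By (C6), $(s+Km/n)\log m=o(R^2)$. If $M$ is under-specified, then $\hat\theta_{M,b}$ has at most $K+s$ nonzero entries and norm at least $R$. Let $\theta^R_{M,b}$ be its rescaling to norm $R$.

By (A.1) and (C4), $EV_b(\theta)\asymp\|\theta\|^2$ for such sparse vectors with $\|\theta\|\le R$. The process $V_b$ is independent of the errors in $\mathcal T_b$, and there are at most $m^{CK}$ models. By Hoeffding's inequality, it is likely that
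$$|V_b-EV_b|\le CR\sqrt{(Km/n)\log m}=o(R^2)$$
at all the points $\theta^R_{M,b}$ and at $\hat\theta_{S,b}$. Here we used that $\|\hat\theta_{S,b}\|=o(R)$ on the event of Lemma A.1.

Hence $V_b(\theta^R_{M,b})\ge cR^2$, whereas $V_b(\hat\theta_{S,b})=o(R^2)$. Since $V_b$ is convex and $V_b(0)=0$, we also have $V_b(\hat\theta_{M,b})\ge cR^2$. Summing over $b$ proves the lemma. ∎

### A.6. Proof of Lemma 2.3

After the reduction in Section A.1, $t\delta^B\le C$. It suffices to bound the probability below by $ct\delta^B$.

*Step 1: a variable with small scores.* Let $D_j=m^{-1}\sum_{i\in\mathcal T_1}|w_{ij}|u_iu_i'$. By (C4) and (C7), $\|D_j\|\le C$ and $\operatorname{tr}D_j\ge cs$. Put $H_j=\|D_j^{1/2}J_{SS}^{-1}G_{1,S}\|^2$ and
$$\Gamma_j=\{\delta\le Z_{bj}\le2\delta\text{ for all }b,\ \ H_j>c_2s\}.$$

In the Gaussian approximation, the conditional covariance of $G_{1,S}$ given $Z_{1j}$ is at least $cI$. So $H_j$ has conditional mean at least $cs$. Any Gaussian vector $X$ satisfies $E\|X\|^4\le3(E\|X\|^2)^2$. For small $c_2$, the Paley–Zygmund inequality therefore gives $H_j>c_2s$ with conditional probability at least $1/12$.

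The error in (A.4) is $o(\delta^2)$, and the training sets are independent. Hence
$$P(\Gamma_j)\asymp\delta^B,\qquad P(\Gamma_j\cap\Gamma_l)\le C\delta^{2B}\quad(j\ne l).$$
By the second moment inequality,
$$P\Big(\bigcup_j\Gamma_j\Big)\ge\frac{\{\sum_jP(\Gamma_j)\}^2}{\sum_{j,l}P(\Gamma_j\cap\Gamma_l)}\ge ct\delta^B.$$

*Step 2: passing to $\mathcal F$.* Define $D_j^+$ like $D_j$, but keep only the terms with $\epsilon_i\operatorname{sign}(w_{ij})>m^{-1/4}$. Then $ED_j^+-cD_j$ is positive semidefinite. Hoeffding's inequality, applied entrywise, makes it likely that $D_j^+-ED_j^+=\tilde O(s/\sqrt m)$ for all $j$.

On $\Omega$ we have $\max_i|z_i|<m^{-1/4}$, so each retained term has $\sigma_iw_{ij}>0$. By (A.3), outside a single event of probability $O(m^{-2B})$, each $\Gamma_j$ therefore implies the $\mathcal F$-measurable event
$$\Gamma_j^*=\Big\{\frac\delta2\le g_{bj}\le3\delta\text{ for all }b,\quad\frac1m\sum_{i\in\mathcal T_1:\,\sigma_iw_{ij}>0}|w_{ij}|(x_i'\tilde\theta_1)^2\ge c_3s\Big\}$$
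for a suitable constant $c_3>0$. Since $m^{-B}=o(\delta^B)$,
$$P\Big(\Omega_0\cap\bigcup_j\Gamma_j^*\Big)\ge ct\delta^B.\tag{A.11}$$

*Step 3: the larger model wins with probability bounded below.* Work conditionally on $\mathcal F$, on $\Omega_0\cap\Gamma_j^*$, and take $A=\{j\}$. Then $\tau\asymp\delta$ and $d_b=\alpha_ba_j$, where $\alpha_b=g_{bj}/(a_j'Ja_j)$ is positive and of order $\delta$. By Lemma A.3, on $\Omega$,
$$\Delta_A\le N_A+C_1\delta^2.\tag{A.12}$$

We next bound the conditional variance of $N_A$ from below. If $i\in\mathcal T_1$ and $\sigma_iw_{ij}>0$, then $|I_i(d_1)|$ in (A.10) is a Bernoulli variable with success probability of order $\delta|w_{ij}|/\sqrt m=o(1)$. By the definition of $\Gamma_j^*$, these terms have total variance at least $cs\delta/\sqrt m=c\delta\delta_c^3$.

For $i\in\mathcal V_0$, put $\nu_i=(\sqrt m/n_0)\,w_{ij}\sum_b\alpha_b$. Before centering, the $i$th summand of $N_A$ is bounded in absolute value by $|\nu_i|$. It equals $-q\nu_i$ when $\epsilon_i>m^{-1/4}$, and $(1-q)\nu_i$ when $\epsilon_i<-m^{-1/4}$. Both events have probability at least $c$, so its variance is at least $c\nu_i^2$. By (C4), these variances sum to at least $c\delta^2\delta_v^2$.

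Since $\max(\delta_c,\delta_v)\ge\delta/2$, we obtain
$$\operatorname{Var}(N_A\mid\mathcal F)\ge c(\delta\delta_c^3+\delta^2\delta_v^2)\ge c\delta^4 .$$
All summands are uniformly $o(\delta^2)$. The Berry–Esseen theorem with $d=1$ thus gives $P(N_A<-C_1\delta^2\mid\mathcal F)\ge c$.

By (A.12) and $P(\Omega^c\mid\mathcal F)\le m^{-B}$, it follows that $P(\Delta_{\{j\}}<0\mid\mathcal F)\ge c$ on $\Omega_0\cap\Gamma_j^*$. Choose the smallest $j$ for which $\Gamma_j^*$ occurs, take expectations, and apply (A.11). ∎
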